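# Sharp Rates for Gaussian Process Prediction with Support Points in Dimensions Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Support points are used as knots of predictive processes because they are believed to fill space. Existing theory asks for nearly $n^{2/\gamma}$ of them, where $n$ is the sample size and $\gamma$ is the smoothness parameter, although any method needs only an order of $n^{1/\gamma}$ basis functions at best. We determine the worst-case exponent in every dimension $d\ge4$, for Matérn covariances, Lipschitz domains and densities bounded above and below. Support points need not fill space at the optimal rate: their worst-case fill distance is $k^{-(d+3)/(2d^2)+o(1)}$ rather than $k^{-1/d}$. The large holes are nevertheless rare, which produces a phase transition. If $\gamma<2d/(d-3)$, an order of $n^{1/\gamma}$ support points attains the full-data rate. This covers every Matérn smoothness $\nu<35/4$ in every dimension $d\ge4$. Above the threshold, polynomially more points can be necessary, and we find the exact exponent.

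## 1 Introduction

Exact prediction with a Gaussian process (GP) takes $O(n^3)$ operations for $n$ observations. The predictive process (Banerjee et al., 2008) lowers this cost to $O(nk^2)$ by projecting the process onto its values at $k$ knots. Its accuracy then depends on the number and placement of the knots.

Let the locations $x_1,\dots,x_n$ be drawn independently from a distribution $F$ on $\mathcal X\subset\mathbb R^d$, with empirical distribution $F_n$, and let
$$y_i=f(x_i)+\epsilon_i,\qquad f\sim\mathrm{GP}(0,c),\qquad \epsilon_i\overset{iid}\sim\mathcal N(0,\tau^2).$$
Given knots $D_k^*=\{x_i^*\}_{i=1}^k$, the low-rank prediction $\tilde f_c$ minimizes $\sum_i\{y_i-\eta(x_i)\}^2+\tau^2\|\eta\|_c^2$ over $\eta\in\mathrm{span}\{c(\cdot,x_i^*)\}$. Here $\|\cdot\|_c$ is the reproducing kernel norm. If the eigenvalues of $c$ decay like $j^{-\gamma}$, the full-data rate is $n^{-(1-1/\gamma)}$ (Wang and Jing, 2022, for Matérn covariances).

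Song, Dai and Genton (2025) proposed support points (SPs; Mak and Joseph, 2018) as knots. The SPs of a target $G$, usually $F_n$, are $k$ points **in $\mathcal X$** whose empirical distribution $F_k^*$ minimizes the energy distance
$$E(F_k^*,G)=-\iint|x-y|\,d(F_k^*-G)(x)\,d(F_k^*-G)(y).$$
The constraint matters, since unconstrained minimizers can leave even a convex domain (Li, 2026).

Assuming $\gamma>2$, conditions on the eigenfunctions, and knots taken from the data, Song et al. obtained the full-data rate when $E=o(n^{-2/\gamma})$. They concluded that $k\gg n^{2/\gamma}$ SPs suffice, and later methodology uses this prescription (Bianco and Klein, 2026). The sharp order $E\asymp k^{-1-1/d}$ of Colasanto et al. (2026) improves it to $k\gg n^{2d/\{(d+1)\gamma\}}$. In contrast, leverage score sampling needs only about $n^{1/\gamma}$ knots in kernel ridge regression (Rudi et al., 2015). Burt et al. (2020) give related bounds for variational GPs.

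Closing this gap requires local information about SPs. Converting the energy into a covering bound, as Brauchart et al. (2015) do on spheres, gives only the fill distance $k^{-(d+1)/\{d(2d+1)\}}$. Local results for more singular Riesz and Coulomb interactions (Hardin et al., 2019; Armstrong and Serfaty, 2021) use second-order potential theory. The kernel $-|x|$ instead corresponds to an operator of order $d+1$, which has no maximum principle.

In this study, we find the sharp worst-case fill distance of SPs for $d\ge4$ and the number of SPs needed for prediction. The key phenomenon is that the knots nearest the boundary can generate a long-range potential outside the domain, which concentrates at sharp corners and empties them.

Several tools are borrowed. Slender cones are the classical counterexamples to maximum principles for higher-order equations (Maz'ya and Rossmann, 1992; Pipher and Verchota, 1995). We use singular solutions and their duals as in Kozlov et al. (2001). Our boundary regularity lemma follows the translation method of Savaré (1998); see also Borthagaray and Nochetto (2023).

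Section 2 states the results, and Section 3 discusses their scope. All proofs are given in the Supplementary Materials that follow.

## 2 Convergence Rates of Low-Rank Predictions with Support Points

We use three conditions.

- **[R1]** $d\ge4$, and $\mathcal X$ is the closure of a bounded Lipschitz domain.
- **[R2]** $F$ has a density on $\mathcal X$ with values in $[a,b]$, where $0<a<b$.
- **[R3]** $\tau^2>0$ is fixed, and $c$ is a Matérn covariance with spectral density proportional to $(\alpha^2+|\xi|^2)^{-\nu-d/2}$. Thus $\gamma=1+2\nu/d$.

Throughout, set
$$h=k^{-1/d},\qquad \bar r=k^{-(d+3)/(2d^2)}.$$
Note that $\bar r\gg h$ because $d>3$.

### 2.1 Space-filling property

Call a distribution $G$ on $\mathcal X$ *regular at scale $h$* if $G\{B(x,r)\}\asymp r^d$ for all $x\in\mathcal X$ and $h\le r\le1$. Under [R2], $F$ is regular. By Chernoff's bound and a union bound, so is $F_n$ with probability tending to one if $k\le n/\log^2n$.

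Call knots in $\mathcal X$ *stable* for $G$ if $E(F_k^*,G)$ cannot be decreased by moving one knot to a point of $\operatorname{supp}G\cup D_k^*$. Repeated knots are allowed. SPs are stable, as is the output of a one-point exchange algorithm.

**Theorem 1** (Size and frequency of holes). *Assume [R1]. Let $G$ be regular at scale $h$, and let $D_k^*$ be stable for $G$. For all $q,\varepsilon>0$,*
$$\max_{x\in\mathcal X}\operatorname{dist}(x,D_k^*)\le Ck^\varepsilon\bar r,\qquad \int_{\mathcal X}\operatorname{dist}(x,D_k^*)^q\,dx\le C\big(h^q+k^\varepsilon\bar r^{\,q+d}\big).$$
*The constant $C$ depends only on $\mathcal X$, $q$, $\varepsilon$ and the regularity constants.*

The second bound is that of a regular grid with one hole of radius about $\bar r$. The next theorem shows that such a hole occurs.

**Theorem 2** (Sharpness). *For every $d\ge4$ and $\varepsilon>0$, there are a truncated circular cone $\mathcal X$ and constants $a,b$ with the following property. For each large $k$, there is a distribution $F^{(k)}$ satisfying [R2] such that, whenever $E(G,F^{(k)})\le k^{-2-4/d}$, every set of $k$ SPs of $G$ misses a ball of radius $k^{-\varepsilon}\bar r$ contained in $\mathcal X$.*

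Theorem 2 concerns exact global minimizers, so better optimization does not remove the hole.

### 2.2 Number of knots

Let $\mathcal R$ be the expectation of $\int(\tilde f_c-f)^2dF$ given the locations and knots. The knots may depend on the locations but not on the responses.

**Theorem 3** (Convergence rate of $\tilde f_c$). *Assume [R1]–[R3], and let $\varepsilon>0$. The following statements hold with probability tending to one.*

*(i) If $k\le n/\log^2n$ and the knots are stable for $F_n$ or $F$, then, uniformly under [R2],*
$$\mathcal R\le C\Big\{n^{-(1-1/\gamma)}+k^{-(\gamma-1)}+k^{\varepsilon-\gamma(d+3)/(2d)}\Big\}.$$

*(ii) There are a truncated cone, constants $a,b$, and distributions $F=F^{(k)}$ such that, if $n\ge k^{2+5/d}$ and $\log n=O(\log k)$, all SPs of $F_n$ or $F$ give*
$$\mathcal R\ge k^{-\varepsilon-\gamma(d+3)/(2d)}.$$

Every choice of $k$ knots has $\mathcal R\gtrsim k^{-(\gamma-1)}$. Indeed, $\mathcal R$ is at least the sum of the eigenvalues of $c$ beyond the $k$th, and these are of order $j^{-\gamma}$ (Widom, 1963).

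**Corollary 1** (Phase transition). *If $\gamma<2d/(d-3)$, then $k\asymp n^{1/\gamma}$ SPs attain the full-data rate, and no smaller order suffices for any knots. For general $\gamma$, put*
$$\kappa^*=\frac1\gamma\max\Big\{1,\ \frac{2d}{d+3}\Big(1-\frac1\gamma\Big)\Big\}.$$
*If $\kappa^*<\kappa<1$, then $\lceil n^\kappa\rceil$ SPs attain the full-data rate on every domain, uniformly under [R2]. If $0<\kappa<\kappa^*$, this fails for some $\mathcal X,a,b$.*

This follows by comparing exponents. Part (ii) applies above the threshold because there $1/\kappa^*\ge2d/(d-3)>2+5/d$.

In terms of $\nu$, the threshold is $d(d+3)/\{2(d-3)\}$. It equals $14$, $10$ and $9$ for $d=4,5,6$, and it has minimum $35/4$ at $d=7$. We always have $\kappa^*<2d/\{(d+1)\gamma\}$. However, $\gamma\kappa^*\to2$ as $d,\gamma\to\infty$, so the prescription $n^{2/\gamma}$ becomes sharp in that limit.

## 3 Discussion

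For $d\ge4$ and the smoothness values common in applications, SPs are rate-optimal knots, and roughly the square root of the previously prescribed number suffices. This holds for each fixed distribution satisfying [R2], with no eigenfunction conditions and no requirement that $\gamma>2$. For very smooth processes, one empty corner can dominate the prediction error.

The negative results are worst-case statements. The domain is fixed once $\varepsilon$ is chosen, but the density depends on $k$. We do not prove that large holes occur for a single fixed density, such as the uniform density on a cube. We also do not remove the factors $k^{\varepsilon}$, or decide whether $k\asymp n^{1/\gamma}$ suffices exactly at the threshold.

# Supplementary Materials

## S1 Preliminaries

Put $m=(d+1)/2$ and $B_R=B(0,R)$. Let $\mathcal X_t$ be the $t$-neighborhood of $\mathcal X$. Let $A$ be the positive multiple of $(-\Delta)^m$ with fundamental solution $-|x|$, and write
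$$\langle u,w\rangle_A=\langle Au,w\rangle,\qquad U^\pi=-|\cdot|*\pi,\qquad \|\pi\|_*=\|U^\pi\|_A .$$
Then $\|\cdot\|_A$ is equivalent to the $\dot H^m$ seminorm, and $E(F,G)=\|F-G\|_*^2$. We use four standard facts.

**(P1)** $|u(x)-u(y)|\lesssim|x-y|^{1/2}\|u\|_A$.

**(P2)** Cutting off the kernel of $A$ at scale $R$ splits it into a local part and a tail. After rescaling, the local part is a fixed elliptic pseudodifferential operator of order $2m$. The tail has a smooth kernel of size $O\{(R+|x-y|)^{-2d-1}\}$. Hence commutators with cutoffs have order $2m-1$, and interior elliptic estimates hold with an additional tail integral.

**(P3)** If $v\in H^s$ vanishes on $\mathcal X$, then $\|v\|_{L^2(\mathcal X_t)}\lesssim t^s\|v\|_{H^s}$ for $t\lesssim1$, by polynomial approximation on balls of radius $2t$. Such a $v$ is annihilated by every element of $H^{-s}$ supported in $\mathcal X$, by localization and translation.

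**(P4)** For $\chi=\chi_{y,R}=(1+|\cdot-y|^2/R^2)^{-(2d+3)/4}$ and bounded $w$ with $\|w\|_A<\infty$,
$$\|\chi w\|_A^2\le2\langle Aw,\chi^2w\rangle+CR^{-d-1}\int\chi^2w^2 .$$

To verify (P4), take $y=0$ and $R=1$. Conjugation by $\chi$ changes the local part of $A$ by an operator of order $2m-1$. The conjugated tail is bounded on $L^2$. Indeed, where $1+|x'|\le2(1+|x|)$ it is dominated by an integrable convolution kernel. Elsewhere it is dominated by the square-integrable kernel $(1+|x|)^{-d-3/2}(1+|x'|)^{-d+1/2}$.

Let $\mathcal H=\{v:\|v\|_A<\infty,\ v=0\text{ on }\mathcal X\}$. The symmetric Green operator $\mathcal G$ is defined by $\mathcal Gg\in\mathcal H$ and $\langle\mathcal Gg,w\rangle_A=\langle g,w\rangle$ for all $w\in\mathcal H$.

**Lemma S1.** *Let $B\Subset B'$ be balls and $0<s'<s\le1/2$. Suppose that $v\in H^m(B')$ vanishes on $\mathcal X\cap B'$ and that $Av=g$ on $B'\setminus\mathcal X$. Then*
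$$\|v\|_{H^{m+s'}(B)}\lesssim\|g\|_{H^{-m+s}}+\|v\|_{H^m(B')}+\int|v|(1+|x|)^{-2d-1}dx .$$

*Proof.* Normalize the right side to one. Let $u=\zeta v$, where the cutoff $\zeta$ is supported in a small boundary chart; other regions are covered by (P2). Off $\mathcal X$, we have $Au=g_1:=\zeta g+[A,\zeta]v$, which is bounded in $H^{-m+s}$.

For small $y$ in an open cone, $u(\cdot+y)$ also vanishes on $\mathcal X$. Hence, for $0\le\sigma<s$,
$$\|u-u(\cdot+y)\|_A^2=2\langle g_1,u-u(\cdot+y)\rangle\lesssim|y|^{s+\sigma}\|u\|_{H^{m+\sigma}}.$$
Every small vector is a difference of two vectors of comparable length in the cone. Thus $H^{m+\sigma}$ regularity improves to $H^{m+\sigma'}$ for all $\sigma'<(s+\sigma)/2$. Iterate from $\sigma=0$. ∎

## S2 Proof of Theorem 1

### S2.1 A local length scale

We may assume that $k$ is large. Let $U=U^{F_k^*-G}$. Moving $x_i^*$ to $y$ changes the energy distance by
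$$2k^{-1}\{U(y)-U(x_i^*)+k^{-1}|y-x_i^*|\}.$$
Let $L=\max_i\{U(x_i^*)-k^{-1}|\cdot-x_i^*|\}$, truncated below at its minimum over $\mathcal X$. Subtract a constant from $U$ and $L$ so that $L$ is supported well inside a fixed large ball $B^0\supset\mathcal X_1$.

The function $L$ is $h^d$-Lipschitz. By stability, $W=U-L$ satisfies
$$W=0\ \text{on }D_k^*,\qquad W\ge0\ \text{on }\operatorname{supp}G. \tag{1}$$
Consequently $\|U\|_A^2\le\int L\,d(F_k^*-G)\lesssim k^{-1}$.

Put $I_s(x)=\int\chi_{x,s}^2W^2$. For a small constant $\theta$, let $\rho(x)$ be the least $s\ge h/\theta$ such that
$$I_s(x)\le\theta^2s^{3d+2}.$$
The logarithm of $s^{-3d-2}I_s(x)$ has $s$-derivative at most $-(d-1)/s$. Its $x$-gradient has size at most $(2d+3)/(2s)$. Hence $\rho$ is $2$-Lipschitz. By (P1), $\rho\lesssim k^{-1/(2d+2)}$ on $\mathcal X$.

Fix $c_0\in(0,1)$ and $x\in\mathcal X$. Let $\varphi$ be a bump of radius $c_0\rho(x)$ centered in $\mathcal X\cap B(x,\rho(x))$. By Cauchy–Schwarz,
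$$\Big|\int\varphi\,d(F_k^*-G)\Big|=\Big|\int\{U-L(x)\}A\varphi\Big|\le C(c_0)\,\theta\rho(x)^d .$$
Choosing $\theta$ small therefore ensures that
$$B(z,c_0\rho(x))\text{ contains a knot for every }z\in\mathcal X\cap B(x,\rho(x)). \tag{2}$$
It suffices to prove the bounds of Theorem 1 for $\rho$. Constants may now depend on $\theta$.

For $y\in\mathcal X$ and $R\ge h$, put $w=U-L(y)$, $\chi=\chi_{y,R}$ and $u=\chi w$. Then $\|u\|_2^2\lesssim I_R(y)+h^{2d}R^{d+2}$. With $\tilde\chi=(1+|\cdot-y|^2/R^2)^{-d-1}$, (1) gives
$$\int\chi^2w\,d(F_k^*-G)\le-\int\chi^2|w|\,dG+2h^dR\int\tilde\chi\,d(F_k^*+G).$$
Here $\int\tilde\chi\,dG\lesssim R^d$, and
$$\Big|\int\tilde\chi\,d(F_k^*-G)\Big|=\Big|\int wA\tilde\chi\Big|\lesssim R^{-d/2-1}\|u\|_2.$$
Thus (P4) yields
$$\|u\|_A^2+\int\chi^2|w|\,dG\lesssim R^{-d-1}I_R(y)+h^dR^{d+1}. \tag{3}$$
Taking $R=\rho(y)$ and using (P1), we obtain
$$|W|\lesssim\rho^{d+1}\quad\text{on }\mathcal X. \tag{4}$$

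Let $\Omega_t=\{x\in\mathcal X:t\le\rho(x)<2t\}$.

**Lemma S2.** *Let $M$ exceed a large constant, $t\ge M^3h$, $R=Mt\le1$ and $y\in\mathcal X$. If $\Omega_t$ meets $B(y,R)$, then*
$$t^{2d+2}\{t^d+|\Omega_t\cap B(y,R)|\}\le CM^{-d-1}I_R(y),$$
*with $C$ independent of $M$.*

*Proof.* Let $\Omega'=\{x\in\mathcal X\cap B(y,2R):t/2\le\rho(x)\le3t\}$. It contains $\Omega_t\cap B(y,R)$, and $t^d\lesssim|\Omega'|\lesssim R^d$.

For $x\in\Omega'$, the definition of $\rho$ gives $I_t(x)\gtrsim t^{3d+2}$. Also $\chi_{x,t}^2\lesssim(\chi_{x,t}^2+M^{-2d-3})\chi^2$, and $\int\chi_{x,t}^2|L-L(y)|^2\lesssim t^dR^2h^{2d}$ is negligible. Hence
$$t^{3d+2}\lesssim\int\chi_{x,t}^2u^2+M^{-2d-3}\|u\|_2^2 .$$
If $\|u\|_2^2\gtrsim M^{2d+3}t^{3d+2}$, the claim follows from $|\Omega'|\lesssim R^d$. We may therefore drop the last term.

Smoothly truncate $u$ to frequencies $O(1/t)$. Let $P_x$ be the Taylor polynomial at $x$, of degree $\lceil m\rceil-1$, of this truncation. Put
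$$e(x)^2=t^{-d}\int\chi_{x,t}^2(u-P_x)^2+\sup_{B(x,t)}|u-P_x|^2 .$$
Plancherel's theorem and the local Sobolev inequality give $\int e^2\lesssim t^{d+1}\|u\|_A^2$. The weighted Taylor remainder is integrable because $2\lceil m\rceil\le d+2$.

By regularity of $G$, we have $\sup_{B(x,t)}|P_x|\lesssim t^{-d}\int_{B(x,t)}|P_x|\,dG$. So on $\Omega'$ the sum $e(x)+t^{-d}\int_{B(x,t)}|u|\,dG$ is at least of order $t^{d+1}$. This implies
$$t^{d+1}\lesssim t^{-d-1}e(x)^2+t^{-d}\int_{B(x,t)}|u|\,dG .$$
Integrating over $\Omega'$ and using (3),
$$t^{d+1}|\Omega'|\lesssim R^{-d-1}I_R(y)+h^dR^{d+1}.$$
The last term is at most $M^{1-2d}t^{2d+1}$ and can be absorbed. ∎

### S2.2 The potential outside the domain

For a finite set $S\subset\mathcal X$, let $\delta_1=\rho+\operatorname{dist}(\cdot,\partial\mathcal X\cup S)$. Let $\delta_2\ge\delta_1$ be $3$-Lipschitz and $O(1)$ on $B^0$. Put $\omega=\delta_1^{-d}\delta_2^{-2}$.

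**Lemma S3.** *For every $\varepsilon>0$, we have $\int W^2\omega\lesssim k^\varepsilon Q$, where*
$$Q=\int_{\mathcal X}\rho^{2d+2}\omega+h^{2d}\int_{B^0}\delta_1^2\omega .$$

*Proof. Step 1: reduction to the Green operator.* Smooth $L$ on a Whitney partition to obtain $\tilde L$, supported in $B^0$, with
$$|\tilde L-L|\lesssim h^d\delta_1,\qquad |\nabla^j\tilde L|\lesssim h^d\delta_1^{1-j}\quad(j\ge1).$$
Then $|A\tilde L|\lesssim h^d\delta_1^{-d}$.

Let $\eta$ be smooth at scale $\rho$, equal to one where $\operatorname{dist}(\cdot,\mathcal X)\le\rho/20$, and zero where this distance exceeds $\rho/10$. Let $\mathcal X^+=\{\operatorname{dist}(\cdot,\mathcal X)\le\rho/5\}$ and
$$g_0=1_{\mathcal X^+}\big(|U-\tilde L|+\rho^{d+1}\big)\omega^{1/2}.$$
The definition of $\rho$ and a Vitali covering give $\|g_0\|_2^2\lesssim Q$. It therefore suffices to bound $\int v^2\omega$ for $v=(1-\eta)(U-\tilde L)$.

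We have $v=\mathcal Gg$, where $g=1_{\mathcal X^c}Av$. On $\mathcal X^+\setminus\mathcal X$, interior regularity of $U$ and the bound $I_\rho\lesssim\rho^{3d+2}$ give $|g|\lesssim1$. Off $\mathcal X^+$,
$$g=-A\tilde L-A\{\eta(U-\tilde L)\}.$$
For $x\notin\mathcal X^+$ and $y\in\operatorname{supp}\eta$, we have $|x-y|\gtrsim\delta_1(x)$, and hence $\omega(x)/\omega(y)\lesssim\{|x-y|/\delta_1(x)\}^{d+2}$. Writing $\mathcal M$ for the Hardy–Littlewood maximal operator, we obtain on $B^0$
$$\delta_1^{d+1}|g|\,\omega^{1/2}\lesssim\mathcal Mg_0+h^d\delta_1\omega^{1/2}.$$
Therefore
$$\int_{B^0}g^2\delta_1^{2d+2}\omega\lesssim Q,\qquad |g(x)|\lesssim Q^{1/2}|x|^{-2d-1}\quad(x\notin B^0). \tag{5}$$

*Step 2: one block.* Split $B^0\setminus\mathcal X$ into $O(\log^2k)$ blocks $\{\delta_1\asymp t,\ \delta_2\asymp s\}$, where $h\lesssim t\lesssim s\lesssim1$ are dyadic. Let $g_i$, $i=1,2$, have unit $L^2$ norm and be supported in the block $(t_i,s_i)$. Put $v_i=\mathcal Gg_i$.

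Apply $\langle v_i,\varphi\rangle=\langle g_i,\mathcal G\varphi\rangle$ to $\varphi\in H^{-d/2}$ supported in $2B^0$, and to point masses outside $2B^0$. Lemma S1 and (P3) give
$$\|v_i\|_{H^{d/2}(2B^0)}+\sup_{x\notin2B^0}\frac{|v_i(x)|}{|x|^{1/2}}\lesssim t_i^{d/2+1-\varepsilon}. \tag{6}$$
By (P3) again,
$$\|v_i\|_{L^2(\mathcal X_r)}\lesssim r^{d/2}(1+r)^{1/2}\,t_i^{d/2+1-\varepsilon}\quad(r>0). \tag{7}$$

*Step 3: two blocks.* We claim that
$$|\langle g_1,v_2\rangle|\lesssim h^{-2\varepsilon}\,t_1^{d/2}t_2^{d/2+1}\,s_1/s_2 . \tag{8}$$
If $s_2\lesssim s_1$, this follows from (7).

Otherwise, choose $\zeta$ smooth at scale $s_2$, equal to one on the first block, and supported where $\delta_2$ is a small multiple of $s_2$ or less. Then
$$\langle g_1,v_2\rangle=\langle Av_1,\zeta v_2\rangle-\langle Av_2,\zeta v_1\rangle .$$
Split $A$ at scale $s_2$. The local commutator has order $d$, carries a factor $s_2^{-1}$, and is supported in $\mathcal X_{Cs_2}$. By (6) and (7), it contributes $O\{s_2^{-1}(t_1t_2)^{d/2+1-\varepsilon}\}$. By (7), the tail contributes at most a constant times
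$$(t_1t_2)^{d/2+1-\varepsilon}\sum_{r=2^js_2,\ j\ge0}r^{-d-1}s_2^{d/2}r^{d/2}(1+r)^{1/2},$$
which has the same bound. Since $t_1\lesssim s_1$, (8) follows.

Inequality (8) says that each block of $\omega^{1/2}\mathcal G\,\delta_1^{-d-1}\omega^{-1/2}$ has $L^2$ operator norm $O(h^{-2\varepsilon})$. Sum over the blocks and use (5). Values of $v$ outside $B^0$ are controlled by (6), since $\omega\lesssim|x|^{-d-2}$ there.

Finally, $v_\infty=\mathcal G(g1_{(B^0)^c})$ satisfies $\|v_\infty\|_A\lesssim Q^{1/2}$ by (5) and (P1). Lemma S1 and (P3) give $\|v_\infty\|_{L^2(\mathcal X_t)}\lesssim t^{d/2+1-\varepsilon}Q^{1/2}$ for $t\lesssim1$. Together with (P1) at infinity, this bounds its contribution. Renaming $\varepsilon$ completes the proof. ∎

### S2.3 Counting the holes

Take $M=k^\varepsilon$, with $\varepsilon$ small. Exponents of $M$ below do not depend on $\varepsilon$. Suppose that $\delta_2\ge R_0$, where $R_0\le1$, and let $M^3h\le t\le R_0/M$ and $R=Mt$.

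For $x\in\Omega_t\cap B(y,R)$ and any $z$, the Lipschitz bounds give
$$\omega(x)\lesssim M^d(1+|z-y|/R)^{d+2}\omega(z).$$
Sum Lemma S2 over an $R$-net of points $y$. Since $\sum_y(1+|z-y|/R)^{-d-1}\lesssim1$,
$$\int_{\Omega_t}\rho^{2d+2}\omega\lesssim M^{-1}\int W^2\omega\lesssim M^{-1/2}Q,$$
where the last step is Lemma S3. The $O(\log k)$ dyadic levels in this range can thus be absorbed into $Q$. The lower levels are bounded by the second term of $Q$, up to a power of $M$.

For dyadic $t$, let $S_t$ be a maximal $t$-separated subset of $\Omega_t$. Put $N_t=\#S_t$ and $T_t=N_tt^{2d}$. Since $\omega\le\rho^{-d-2}$, we conclude that
$$Q\lesssim M^Ch^{2d}\int_{B^0}\delta_1^{2-d}\delta_2^{-2}+\sum_{t>R_0/M}T_t. \tag{9}$$

Let $p=4d/(d-3)>4$. Among dyadic $r\ge M^Kh$, choose one that maximizes $r^pT_r$; the constant $K$ is specified below. If the maximum is zero, (10) below is trivial. Otherwise take
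$$S=S_r,\qquad R_0=M^3r,\qquad \delta_2=R_0+\rho+\operatorname{dist}(\cdot,S).$$
Integration near $S$ gives $Q\gtrsim M^{-6}T_r$. The last sum in (9) is $O(M^{-2p}T_r)$ and is absorbed.

Since $d\ge4$, every ball of radius $\ell\ge h$ satisfies
$$\int_{B(z,\ell)}\{h+\operatorname{dist}(\cdot,\partial\mathcal X)\}^{2-d}\lesssim h^{3-d}\ell^{d-1}.$$
Split the integral in (9) according to whether $\operatorname{dist}(\cdot,S)\le\ell$. For every $\ell\ge h$, this gives
$$\int_{B^0}\delta_1^{2-d}\delta_2^{-2}\lesssim h^{3-d}(\ell^{-2}+N_r\ell^{d-3})+N_r\log k .$$
Hence, for some $C_0$ independent of $K$,
$$N_rr^{2d}\le M^{C_0}h^{d+3}(\ell^{-2}+N_r\ell^{d-3}).$$
Choose $\ell$ so that $M^{C_0}h^{d+3}\ell^{d-3}=r^{2d}/2$. Then $\ell\ge h$ if $K$ is large. Absorbing the second term gives
$$r^pT_r\lesssim M^Ch^{(d+3)(d-1)/(d-3)}.$$
By the choice of $r$,
$$N_t\lesssim M^C(\bar r/t)^{2d(d-1)/(d-3)}\qquad(t\ge M^Kh). \tag{10}$$

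A nonempty level has $N_t\ge1$, so $\max_{\mathcal X}\rho\lesssim M^C\bar r$. This proves the first bound of Theorem 1. Summing (10) over the levels also gives, for every $q>0$,
$$\int_{\mathcal X\cap\{\rho\ge2M^Kh\}}\rho^q\lesssim M^C(h^{q+1}+\bar r^{\,q+d}). \tag{11}$$

### S2.4 The remaining scales

Let $\mathcal Y=\mathcal X\cap\{\rho<2M^Kh\}$ and $\bar\rho=\rho+\operatorname{dist}(\cdot,\mathcal X)$. Apply (9) and Lemma S3 with $S=\emptyset$, $\delta_2=1+\delta_1$ and $R_0=1$. They give $\int W^2\omega\lesssim M^Ch^{d+3}$. Combining this with (4), and with (11) for $q=d-1$, yields
$$\int_{\mathcal Y^c}W^2\bar\rho^{-d-3}\lesssim M^Ch^d. \tag{12}$$

Now apply Lemma S2 at $x\in\mathcal Y$, with a large constant $M_1$ in place of $M$. By (4), the function $\phi=\rho^{2d+2}1_{\mathcal Y}$ satisfies
$$\phi\le C(M_1)h^{2d+2}+CM_1^{-1}\mathcal M\phi+\Psi\quad\text{on }\mathcal Y,$$
where
$$\Psi(x)=M^Ch^{d+3}\int_{\mathcal Y^c}\frac{W(y)^2\,dy}{\{\bar\rho(y)+|x-y|\}^{2d+3}} .$$
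By (12), $\int\Psi\lesssim M^Ch^{2d+3}$. So $\Psi>h^{2d+2}$ only on a set of measure $O(M^Ch)$, and there $\phi\lesssim M^Ch^{2d+2}$.

Fix $P>\max\{1,q/(2d+2)\}$. Take $M_1$ large and $\varepsilon$ small. The maximal theorem then gives $\|\phi\|_P\lesssim h^{2d+2}$, and hence $\int_{\mathcal Y}\rho^q\lesssim h^q$. Together with (11), this proves
$$\int_{\mathcal X}\rho^q\lesssim h^q+k^\varepsilon\bar r^{\,q+d} \tag{13}$$
after renaming $\varepsilon$. ∎

## S3 Proof of Theorem 2

Fix a small $\varepsilon>0$. We prove the theorem with $k^{-C(d)\varepsilon}$ in place of $k^{-\varepsilon}$, which is equivalent. Multiplicative constants may depend on $\varepsilon$, but exponents denoted by $C$ or $K$ depend only on $d$.

### S3.1 A boundary layer that is felt at the vertex

*Homogeneous solutions.* The Fourier transform formula for homogeneous functions (Stein and Weiss, 1971, Ch. IV) gives, off the origin,
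$$(-\Delta)^m\{|x|^sz(x/|x|)\}=|x|^{s-2m}(B_sz)(x/|x|),\qquad -1<s<2.$$
The operator $B_s$ multiplies spherical harmonics of degree $l$ by
$$b_l(s)=2^{2m}\,\frac{\Gamma\{(l-s+d+1)/2\}\,\Gamma\{(l+s+d)/2\}}{\Gamma\{(l-s)/2\}\,\Gamma\{(l+s-1)/2\}} .$$
In particular, $B_s=B_{1-s}$. For $1\le s<2$ and $l\ge2$, the multiplier is positive and of order $l^{2m}$. For $l=0,1$, it vanishes at $s=1$ and is negative for $1<s<2$.

Minimize $\langle B_sz,z\rangle$ over axially symmetric $z\in H^m(\mathbb S^{d-1})$ that have unit $L^2$ norm and vanish on a cap about a unit vector $e$. The minimum is attained and is continuous in $s$. It is positive at $s=1$, because a nonzero affine function cannot vanish on a cap.

The minimum is negative at $s=1+\varepsilon$ if the cap is small. Indeed, $1-e\cdot x$ gives a negative value, and cutting it off within distance $t$ of $e$ changes it by $O(t)$ in $H^m$. The minimum therefore vanishes at some $\lambda\in(1,1+\varepsilon)$, and a minimizer $z$ satisfies $B_\lambda z=0$ off the cap.

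Let $\mathcal K$ be the closed cone over this cap, and set
$$\mathcal X=\mathcal K\cap\overline{B_4},\qquad Z_+=|x|^\lambda z(x/|x|),\qquad Z_-=|x|^{1-\lambda}z(x/|x|).$$
Both functions vanish on $\mathcal K$ and satisfy $AZ_\pm=0$ off $\mathcal K$. By Lemma S1, they are locally in $H^{m+1/2-\varepsilon}$ away from $0$, and $Z_+$ is also in this space near $0$. Axial symmetry and the one-dimensional Sobolev embedding show that they are $C^{m-\varepsilon}$ away from $0$.

*A nonzero boundary form.* Consider functions $u=\zeta Z_\pm$ with $\zeta\in C_c^\infty(B_2)$, where $\zeta$ vanishes near $0$ in the case of $Z_-$. Write
$$Au=g_u+f_u,\qquad g_u=\zeta AZ_\pm,\qquad f_u=[A,\zeta]Z_\pm.$$
Then $g_u$ is supported in $\mathcal K\cap B_2$. The term $f_u$ belongs to $H^{-m+3/2-\varepsilon}$ and decays like $|x|^{-2d-1}$.

Let $\partial=e\cdot\nabla$ and $D_su=u-u(\cdot+se)$ for $s>0$. Since $D_su$ vanishes on $\mathcal K$, any two such functions $u,w$ satisfy
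$$\langle D_su,D_sw\rangle_A=\langle f_u,D_sw\rangle+\langle f_w,D_su\rangle=-s\beta(u,w)+O(s^{2-2\varepsilon}), \tag{14}$$
where
$$\beta(u,w)=\langle f_u,\partial w\rangle+\langle f_w,\partial u\rangle.$$
Thus $\|D_su\|_{H^m}=O(s^{1/2})$, while $\|D_su\|_{H^{m-1}}=O(s)$. Commuting a smooth multiplier $\zeta$ through $D_s$ and $A$ in (14) costs $O(s^{3/2})$. Hence
$$\beta(\zeta u,w)=\beta(u,\zeta w). \tag{15}$$

Fix $\zeta_0\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. Put $u_1=\zeta_0Z_+$ and $u_2=\zeta_0(2\,\cdot)Z_+$. Homogeneity and (P1) give $\|D_su_1\|_A^2\gtrsim s^{2\lambda-1}$, so (14) forces $\beta(u_1,u_1)\ne0$.

By scaling, $\beta(u_2,u_2)=2^{2-2\lambda}\beta(u_1,u_1)$. Since $\lambda\neq1$, it follows that $\beta(u_1-u_2,u_1+u_2)\ne0$. Now take
$$u=\{\zeta_0^2-\zeta_0(2\,\cdot)^2\}\,|x|^{2\lambda-1}Z_+.$$
By (15), $\beta(u,\zeta Z_-)=\beta_0\ne0$ for every annular cutoff $\zeta$ equal to one on the annulus $1/4\le|x|\le1$. Replacing $u$ by $\ell^{\lambda+1}u(\cdot/\ell)$, and rescaling the annulus, preserves $\beta_0$.

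*The potential.* With this rescaled $u$, define
$$v=-\mathcal G(\partial f_u),\qquad Y=\partial u+v,\qquad \Phi_R=[A,\zeta_0(\cdot/R)]Z_-=R^{-\lambda-d}\Phi_1(\cdot/R).$$
The distribution $\Phi_1$ lies in $H^{-m+1}$, is smooth near $0$, and is $O(|x|^{-2d-1})$ outside $B_{3/2}$. Hence
$$|\langle\Phi_1,w\rangle|\lesssim\|w\|_{H^{m-1}(B_2)}+\sup_x|w(x)|(1+|x|)^{-2}. \tag{16}$$

Take $\ell$ small, $R\ll\ell$, and $w=\{\zeta_0-\zeta_0(\cdot/R)\}Z_-$. Then $f_w=\Phi_1-\Phi_R$, and
$$\langle f_w,v\rangle=\langle w,v\rangle_A=\langle f_u,\partial w\rangle.$$
Therefore $\langle\Phi_1-\Phi_R,Y\rangle=\beta_0$.

As $\ell\to0$, we have $\|v\|_A=O(\ell^{\lambda-1/2})$, and $\partial u=O(\ell^\lambda)$ is supported in $B_\ell$. So $\langle\Phi_1,Y\rangle\to0$. Fixing a small $\ell$, we obtain
$$\langle\Phi_R,Y\rangle=I\ne0\quad\text{for all small }R. \tag{17}$$

We record the regularity needed later. By Lemma S1, $v$ is locally in $H^{m+1/2-2\varepsilon}$. Thus $Y$ is locally $C^{1-2\varepsilon}$, and $|Y(x)|\lesssim|x|^{1-2\varepsilon}$ everywhere. Moreover,
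$$AY=\partial g_u+g',\qquad g'=\partial f_u+Av\in H^{-m+1/2-2\varepsilon},$$
and $g'$ is supported in $\mathcal X$. It has total mass zero because $\|g'\|_*<\infty$. Finally, $g_u$ lies in $H^{-m}$ and in the Hölder–Zygmund space $C^{-m-\varepsilon}$.

### S3.2 Detecting a hole

**Lemma S4.** *There is $K=K(d)$ with the following property. Let $N\ge2$, and let $w$ be smooth with $|w|\le N(1+|x|)$. Suppose that $Aw$ is supported in $\mathcal K$, that $Aw\ge-N$, and that $|w|\le N^{-K}$ on $\mathcal K\cap B_2$. Then $|\langle\Phi_1,w\rangle|\lesssim N^{-1}$.*

*Proof.* First consider any $w$ with $|w|\le\Lambda(1+|x|)^2$ and $Aw\ge-\Lambda$. Testing against a cutoff shows that $Aw+\Lambda$ has mass $O(\Lambda)$ on $B_4$. Finite measures belong to $H^{-m}$, so (P2) and (16) give
$$\|w\|_{H^m(B_2)}+|\langle\Phi_1,w\rangle|\lesssim\Lambda. \tag{18}$$

Now let $\sigma=\zeta(Aw+N)\ge0$, where $\zeta$ is a nonnegative cutoff in $B_3$ equal to one on $B_2$. Interior regularity gives $w=U^\sigma+w_1$ with $|\nabla^2w_1|\lesssim N$ on $B_1$.

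Put $s=N^{-5}$. Test $\Delta w$ against a probability bump of radius comparable to $s$, supported in $\mathcal K\cap B_s$. Since $-\Delta U^\sigma=(d-1)|\cdot|^{-1}*\sigma$, we obtain
$$\int\frac{d\sigma(y)}{s+|y|}\lesssim N+N^{-K}s^{-2}\lesssim N .$$
Also
$$\big||x-y|-|y|+x\cdot y/|y|\big|\lesssim\frac{(s+|x|)^2}{s+|y|}.$$
Hence $w$ is within $O\{N(s+|x|)^2\}$ of an affine function on $B_1$. That affine function is $O(Ns^2)$ on $\mathcal K\cap B_s$. It follows that $|w(x)|\lesssim N(s+|x|)^2$ everywhere. Applying (18) to $w(s\,\cdot)$ gives
$$|\langle\Phi_s,w\rangle|\lesssim Ns^{2-\lambda}\le N^{-1}.$$

Finally, let $\zeta_s=\zeta_0-\zeta_0(\cdot/s)$. Since $Z_-Aw=0$,
$$\langle\Phi_1-\Phi_s,w\rangle=-\langle\zeta_sAZ_-,w\rangle .$$
The distribution $\zeta_sAZ_-$ is supported in $\mathcal K\cap B_1$ and has $H^{-m+1/4}$ norm $O(s^{-C})$. Interpolating (18) with the smallness of $w$ gives
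$$\|w\|_{H^{m-1/4}(\mathcal K\cap B_2)}\lesssim N^{1-K/(4m)}.$$
Take $K$ large. ∎

### S3.3 A density with known, rigid support points

For a signed measure of mass zero, put
$$[\pi]^2=\int|\hat\pi(\xi)|^2|\xi|^{-2m}(1+h^2|\xi|^2)^{-1}d\xi .$$

**Lemma S5.** *For every large $k$, there are a probability density $p_0\asymp1$ on $\mathcal X$, a $k$-point empirical measure $\mu$, and $t\asymp h$ with the following properties. The measure $\mu$ gives no mass to $\mathcal C=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)\le t\}$, and $|U^{\mu-p_0}|\lesssim h^{d+1}$. For every $k$-point empirical measure $\mu'$ on $\mathcal X$, with $\pi=\mu'-\mu$,*
$$E(\mu',p_0)-E(\mu,p_0)\gtrsim[\pi]^2+h^{d+1}\mu'(\mathcal C), \tag{19}$$
$$|U^\pi(x)-U^\pi(y)|\lesssim[\pi](h+|x-y|)^{1/2}+h^{d+1}. \tag{20}$$

*Proof.* We dilate $\mathcal X$ by a factor comparable to $1/h$ and give each knot mass one. “Moments” means moments of order at most $d+1$. A measure of bounded support and mass with vanishing moments has potential $O(|x|^{-d-1})$, which is summable over lattice translates. The same holds for derivatives of the potential.

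*Step 1: a grid.* Choose the dilation so that the domain contains between $k$ and $k+O(k^{1-1/d})$ points of $\mathbb Z^d$ at distance at least one from its boundary. For a large constant $J$, delete the surplus from $J^2\mathbb Z^d$. The remaining points $z_i$ define $\mu$.

Take a boundedly overlapping partition of unity $\{\zeta_j\}$ at scale $J$. Associate with each $\zeta_j$ a nearby ball of radius $J$ inside the domain. The moments of $\zeta_j(\mu-dx)$, in coordinates scaled by $J$, are $O(J^{d-1})$. They can be matched by a function of size $O(1/J)$ on the associated ball.

Adding these functions to the constant one gives a density $\sigma_0\in[1/2,2]$ of mass $k$. The potential $U_1=U^{\mu-\sigma_0}$ is bounded, and $U_1+|\cdot-z_i|$ is bounded in $C^2\{B(z_i,1/2)\}$.

*Step 2: splitting the kernel.* Let $\psi=\zeta e^{-\kappa|x|}/\kappa$, where $0\le\zeta\le1$ is a cutoff in $B_{1/2}$ equal to one near $0$. The Fourier transforms of $-|x|$ and $e^{-\kappa|x|}/\kappa$ are $c_d|\xi|^{-2m}$ and $c_d(\kappa^2+|\xi|^2)^{-m}$.

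The error caused by $\zeta$ tends to zero in the Schwartz space as $\kappa\to\infty$. So, for a fixed large $\kappa$, the kernel $\psi_1=-|x|-\psi$ satisfies
$$\hat\psi_1(\xi)\asymp|\xi|^{-2m}(1+|\xi|^2)^{-1}.$$
Also $\psi(0)-\psi(z)=|z|+O(|z|^2)$, and this difference is at least of order $\min(|z|,1)$.

We have $\|\psi_1*\pi\|_A\lesssim[\pi]$. Testing $\pi$ against unit bumps gives $|\psi*\pi|\lesssim1+[\pi]$. With (P1), these bounds prove (20) after rescaling.

*Step 3: a well at each knot.* For small $T$, let $\varpi$ be the uniform probability density on $B_T$, and put $\Lambda=|\cdot|*\varpi$. Then
$$\Lambda(z)-\Lambda(0)\gtrsim\min(|z|^2/T,|z|).$$
Choose a smooth $\vartheta=O(T^2)$, supported in $B_{1/2}$, such that $\varpi+\vartheta$ has the moments of the unit mass at $0$.

Choose also smooth $\eta^0,\dots,\eta^d$, supported in $B_1$ and with vanishing moments, such that the vectors $(U^{\eta^l}(0),\nabla U^{\eta^l}(0))$ form a basis of $\mathbb R^{d+1}$. This is possible because $|y|$ and the functions $y_j/|y|$ are linearly independent modulo polynomials. Set
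$$\sigma=T^{3/2}\sigma_0+(1-T^{3/2})\,\mu*(\varpi+\vartheta)-T^{-d}\sum_{i,l}c_{il}\,\eta^l\{(\cdot-z_i)/T\}.$$
Let $U_0=U^{\mu-\sigma}$, and define $e_i$ on $B_{1/2}$ by
$$U_0(z_i+z)+|z|=\Lambda(z)+e_i(z).$$

If all $c_{il}=0$, then $|e_i|+|\nabla e_i|\lesssim T^{3/2}$ and $|\nabla^2e_i|\lesssim T^{1/2}$. The linear effect of the coefficients on $(e_i(0)/T,\nabla e_i(0))_i$ is a fixed invertible block-diagonal map, plus an operator of norm $O(T)$ on $\ell^\infty$. We can therefore choose $c_{il}=O(T^{1/2})$ so that
$$e_i(0)=0,\qquad\nabla e_i(0)=0,\qquad |e_i(z)|\lesssim\min(T^{-1/2}|z|^2,\,T^{3/2}).$$
For small fixed $T$, the density $\sigma$ has mass $k$ and is bounded above and away from zero. Moreover, $|U_0|\lesssim T$.

*Step 4: rigidity.* Put $V_0=U_0-\Lambda(0)+\psi(0)-\psi*\mu$. Since $\psi\ge0$ and the $z_i$ are $1$-separated,
$$\iint\psi(x-y)\,d\pi\,d\pi\ge2\int\{\psi(0)-\psi*\mu\}\,d\mu' .$$
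As $U_0(z_i)=\Lambda(0)$ for every $i$, it follows that
$$E(\mu',\sigma)-E(\mu,\sigma)\ge\iint\psi_1(x-y)\,d\pi\,d\pi+2\int V_0\,d\mu' .$$
For $|z|\le T^{1/2}$ and small $T$,
$$V_0(z_i+z)=\Lambda(z)-\Lambda(0)+e_i(z)+O(|z|^2)\ge0.$$
At distance $r\ge T^{1/2}$ from the knots, $|U_0|\lesssim T$ gives $V_0\gtrsim\min(r,1)$. Rescaling proves (19), with $t$ equal to half the grid spacing. ∎

### S3.4 Perturbing the density

Let $N=k^{C_1\varepsilon}$. Choose $C_1=C_1(d)\ge2$ so that $N$ dominates the factors $h^{-O(\varepsilon)}$ arising from the regularity statements in Section S3.1. Take $\varepsilon$ so small that all fixed powers of $N$ used below are smaller than both $\bar r/h$ and $1/\bar r$. Put
$$\Theta=h^{m+1}N^{-2}=\bar r^{\,d}N^{-2}.$$

Let $\phi_t$ be a probability mollifier at scale $t$, supported in $\mathcal K\cap B_t$. Obtain $g''$ from $g'$ by contracting toward an interior point of $\mathcal X$ by the factor $1-C\bar r$, and then mollifying at scale $\bar r$. For a large constant $C$, it is supported in $\mathcal X$. Define
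$$p=p_0-\Theta(\partial g_u*\phi_t+g'').$$
The perturbation has mass zero and is supported in $\mathcal X$. Also $|\partial g_u*\phi_t|\lesssim Nh^{-m-1}$ and $|g''|\lesssim N\bar r^{-d}$. Hence $\|p-p_0\|_\infty\lesssim N^{-1}$, and $p$ defines a distribution $F^{(k)}$ satisfying [R2] with $a,b$ independent of $k$.

*The minimizers stay close to $\mu$.* Up to an additive constant,
$$U^{p_0-p}=\Theta(Y*\phi_t+Y_1),\qquad Y_1=U^{g''-g'*\phi_t}.$$
The Sobolev regularity of $g'$ gives
$$\|Y_1\|_A+h\|\nabla Y_1\|_A\lesssim N\bar r^{1/2}.$$
On $\mathcal X$, the function $v*\phi_t$ agrees with $(v1_{\mathcal X_t})*\phi_t$, which satisfies the same bound by (P3). Each of these functions therefore integrates against $\pi=\mu'-\mu$ to $O(N\bar r^{1/2}[\pi])$.

The remaining term $\Theta\,\partial u*\phi_t$ vanishes on $\mathcal X\setminus\mathcal C$ and is $O(h^{d+1}/N)$ on $\mathcal C$. It is absorbed by the last term of (19). Thus, for a constant $c_1>0$,
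$$E(\mu',p)-E(\mu,p)\ge c_1[\pi]^2-CN\Theta\bar r^{1/2}[\pi]. \tag{21}$$

Now let $\mu'$ be the empirical measure of any SPs of $G$, where $\|G-p\|_*\le h^{d+2}$. We have $\|\mu-p_0\|_*\lesssim h^m$ by Lemma S5, and $\|p-p_0\|_*\lesssim\Theta/h\le h^m$. Minimality gives $\|\pi\|_*\le2\|\mu-G\|_*\lesssim h^m$. It also bounds the left side of (21) by
$$2\|\pi\|_*\|G-p\|_*\lesssim h^{m+d+2}\le\Theta^2\bar r.$$
Therefore
$$[\pi]\lesssim N\Theta\bar r^{1/2}. \tag{22}$$

*The potential near the vertex survives.* Up to a constant,
$$U:=U^{\mu'-p}=U^{\mu-p_0}+U^\pi+\Theta(Y*\phi_t+Y_1). \tag{23}$$
Let $R=N^4\bar r$, and set
$$w(x)=\frac{(U*\phi_t)(Rx)-(U*\phi_t)(0)}{\Theta R}.$$
Then $Aw$ is supported in $\mathcal K$, and $Aw\ge-CR^d/\Theta=-CN^{4d+2}$.

We claim that $w'=w-R^{-1}Y(R\,\cdot)$ satisfies
$$\|w'\|_{H^{m-1}(B_2)}+\sup_x|w'(x)|/(1+|x|)\lesssim N^{-1}.$$
There are three contributions.

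1. By (22), the function $(U^\pi/\Theta+Y_1)*\phi_t+v*\phi_t*\phi_t-v$ has $A$-seminorm $O(N\bar r^{1/2})$. After rescaling, it contributes $O\{N(\bar r/R)^{1/2}\}=O(N^{-1})$.
2. The function $U^{\mu-p_0}*\phi_t/\Theta$ is $O(N^2h^{m-1})$ and is smooth at scale $h$. It contributes $O(N^2R^{m-2})$, which is $O(N^{-1})$ because $m>2$.
3. The function $\partial u*\phi_t*\phi_t-\partial u$ is $O(h)$ and vanishes near the origin. It contributes $O(h/R)$.

Consequently $|w|\lesssim N(1+|x|)$. By (16) and (17),
$$|\langle\Phi_1,w\rangle|\ge|I|R^{\lambda-1}-O(N^{-1})\gtrsim k^{-\varepsilon}. \tag{24}$$

*Conclusion.* Suppose that every point of $\mathcal X\cap B_{2R}$ lies within $N^{-K'}R$ of a knot. By stability, $U^{\mu'-G}$ is $h^d$-Lipschitz on the knots. By (P1), the values of $U$ at knots in $B_{3R}$ therefore differ by
$$O(h^dR+h^{d+2}R^{1/2}).$$
This is $O(N^{-K'}\Theta R)$, because $h^d/\Theta=N^2h^{(d-3)/2}$ and $d>3$.

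By (20), (22) and (23), $U$ varies by $O(N^{1-K'/2}\Theta R)$ over distances $O(N^{-K'}R)$ in $B_{3R}$. Hence $|w|\lesssim N^{1-K'/2}$ on $\mathcal K\cap B_2$.

For a large $K'=K'(d)$, Lemma S4 applies with $N^{4d+3}$ in place of $N$ and contradicts (24). So some point of $\mathcal X$ is farther than $N^{-K'}R$ from every knot. By the cone condition, $\mathcal X$ contains a knot-free ball of comparable radius. ∎

## S4 Proof of Theorem 3

*Part (i).* Write $\|\cdot\|_n$ for the $L^2(F_n)$ norm, and put $\ell=n^{-1/(d\gamma)}$. We work on the event that $F_n$ is regular at scales $h$ and $\ell$.

Suppose that weights $a_j$ on points $z_j\in B(x,r)$ reproduce evaluation at $x$ for polynomials of degree $\lfloor\nu\rfloor$, and that $\sum|a_j|\lesssim1$. The spectral representation gives
$$\operatorname{Var}\Big\{f(x)-\sum_ja_jf(z_j)\Big\}\lesssim\int\frac{\min\{1,(r|\xi|)^{2\lfloor\nu\rfloor+2}\}}{(\alpha^2+|\xi|^2)^{\nu+d/2}}\,d\xi\lesssim r^{2\nu}. \tag{25}$$
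For small $c_0$, (2) provides such weights on the knots with $r=2\rho(x)$. This is the usual local polynomial reproduction (Wendland, 2005, Ch. 3).

Write $f=f_k+f_\perp$, where $f_k$ is the conditional mean of $f$ given its values at the knots. Then $\operatorname{Var}f_\perp(x)\lesssim\rho(x)^{2\nu}$. Since $\rho\ge h$ is Lipschitz and $F_n$ is regular, (13) yields
$$\mathbb E\big(\|f_\perp\|_n^2+\|f_\perp\|_{L^2(F)}^2\big)\lesssim k^{-(\gamma-1)}+k^{\varepsilon-\gamma(d+3)/(2d)}. \tag{26}$$

Let $\mathcal S$ be the linear map from the responses to $\tilde f_c$. Its variational definition gives
$$\|\mathcal Sy\|_n^2+n^{-1}\tau^2\|\mathcal Sy\|_c^2\le\|y\|_n^2. \tag{27}$$
The reproducing kernel space is $H^{d\gamma/2}$. Polynomial approximation on balls of radius $C\ell$ gives
$$\|\eta\|_{L^2(F)}^2\lesssim\|\eta\|_n^2+n^{-1}\|\eta\|_c^2.$$
Thus $\|\mathcal Sf_\perp\|_{L^2(F)}\lesssim\|f_\perp\|_n$. Now decompose
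$$\tilde f_c-f=\{\mathcal S(f_k+\epsilon)-f_k\}+\mathcal Sf_\perp-f_\perp.$$
The last two terms are controlled by (26).

The first term is the error of the best linear predictor of $f_k$ from noisy values of $f_k$. Compare it with local polynomial averaging of the data in $B(x,C\ell)$, whose weights are $O\{1/(n\ell^d)\}$. Since $f_\perp$ is independent of $f_k$, (25) also holds for $f_k$. The variance of the first term is therefore
$$O\{\ell^{2\nu}+(n\ell^d)^{-1}\}=O\{n^{-(1-1/\gamma)}\}.$$

*Part (ii).* Apply Theorem 2 with a small $\varepsilon'$. The expectation of $E(F_n,F)$ is $O(1/n)$, so Markov's inequality shows that $G=F_n$ is admissible with probability tending to one. Let $B(z,r)\subset\mathcal X$ be a knot-free ball, with $r=k^{-\varepsilon'}\bar r$.

Put $s=d\gamma/2$ and $t=rk^{-\varepsilon'}$. For a nonzero $\varphi_0\in C_c^\infty(B_1)$ and a large integer $J$, define
$$\varphi=(\Delta^J\varphi_0)\{(\cdot-z)/t\},\qquad g=(\alpha^2-\Delta)^s\varphi .$$
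The integral $\int g\,c(\cdot,x_i^*)$ is a multiple of $\varphi(x_i^*)=0$. Hence $\int g\tilde f_c=0$. By Plancherel's theorem,
$$\|g\|_2^2\asymp t^{d-4s},\qquad \operatorname{Var}\int gf\asymp t^{d-2s}.$$
The vanishing moments of $\varphi$ give
$$\int_{B(z,r)^c}|g|\lesssim k^{-2J\varepsilon'}r^{d-2s}.$$
By (27), $\sup_x\mathbb E\{f(x)-\tilde f_c(x)\}^2\lesssim n$. Since $\log n=O(\log k)$, the part of $\int g(f-\tilde f_c)$ outside $B(z,r)$ is negligible for a large fixed $J$.

Cauchy–Schwarz inside the ball now gives $t^{d-2s}\lesssim t^{d-4s}\mathcal R$. Thus
$$\mathcal R\gtrsim t^{d\gamma}=k^{-2d\gamma\varepsilon'-\gamma(d+3)/(2d)}.$$
Taking $\varepsilon'<\varepsilon/(2d\gamma)$ completes the proof. ∎

## References

Armstrong, S. and Serfaty, S. (2021), "Local laws and rigidity for Coulomb gases at any temperature," *Ann. Probab.*, 49.

Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008), "Gaussian predictive process models for large spatial data sets," *J. R. Stat. Soc. B*, 70.

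Bianco, N. and Klein, N. (2026), "Scalable and robust spatial prediction via multi-resolution ensembles of predictive processes," arXiv:2603.19977.

Borthagaray, J. P. and Nochetto, R. H. (2023), "Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains," *J. Funct. Anal.*, 284.

Brauchart, J. S., Dick, J., Saff, E. B., Sloan, I. H., Wang, Y. G. and Womersley, R. S. (2015), "Covering of spheres by spherical caps and worst-case error for equal weight cubature in Sobolev spaces," *J. Math. Anal. Appl.*, 431.

Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020), "Convergence of sparse variational inference in Gaussian processes regression," *J. Mach. Learn. Res.*, 21.

Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026), "Sharp rates of MMD empirical estimation with power kernels," arXiv:2605.18497.

Hardin, D. P., Reznikov, A., Saff, E. B. and Volberg, A. (2019), "Local properties of Riesz minimal energy configurations and equilibrium measures," *Int. Math. Res. Not.*

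Kozlov, V. A., Maz'ya, V. G. and Rossmann, J. (2001), *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*, AMS.

Li, Z. (2026), "Unconstrained support points can leave a convex support," arXiv:2611.00514.

Mak, S. and Joseph, V. R. (2018), "Support points," *Ann. Statist.*, 46.

Maz'ya, V. G. and Rossmann, J. (1992), "On the Agmon–Miranda maximum principle for solutions of strongly elliptic equations in domains of $\mathbb R^n$ with conical points," *Ann. Global Anal. Geom.*, 10.

Pipher, J. and Verchota, G. C. (1995), "Maximum principles for the polyharmonic equation on Lipschitz domains," *Potential Anal.*, 4.

Rudi, A., Camoriano, R. and Rosasco, L. (2015), "Less is more: Nyström computational regularization," *NeurIPS*, 28.

Savaré, G. (1998), "Regularity results for elliptic equations in Lipschitz domains," *J. Funct. Anal.*, 152.

Song, Y., Dai, W. and Genton, M. G. (2025), "Large-scale low-rank Gaussian process prediction with support points," *J. Amer. Statist. Assoc.*; arXiv:2207.12804.

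Stein, E. M. and Weiss, G. (1971), *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press.

Wang, W. and Jing, B.-Y. (2022), "Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression," *J. Mach. Learn. Res.*, 23.

Wendland, H. (2005), *Scattered Data Approximation*, Cambridge University Press.

Widom, H. (1963), "Asymptotic behavior of the eigenvalues of certain integral equations," *Trans. Amer. Math. Soc.*, 109.
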